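# Odd-Set-Balanced Scheduling for Optimal Throughput and Near-Optimal Evacuation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study centralized online link scheduling in wireless networks with single-hop traffic, unit link capacities and one-hop interference. For a network with $n$ nodes and $m$ links, the NSB algorithm of Sang, Gupta and Ji guarantees $2/3$ of the optimal throughput and $3/2$ times the minimum evacuation time, using $O(m\sqrt n\log n)$ operations per time-slot. We propose a deterministic Odd-Set-Balanced (OSB) algorithm that is throughput-optimal on every graph. From the last packet arrival onward, it empties the network within
$$\min\{\tfrac43\chi',\ \chi'+O(\log^2 n)\}$$
slots, where $\chi'$ is the minimum evacuation time of the backlog at that moment. The ratio $4/3$ is best possible in polynomial time unless $\mathrm{P}=\mathrm{NP}$. OSB performs $O((m+n\log n)\sqrt n\log n)$ arithmetic operations in each slot, however large the queues are. This equals the complexity of NSB when $m\ge n\log n$ and is within a logarithmic factor of it otherwise.

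## 1 Introduction

A wireless scheduler must repeatedly select a set of links that can transmit together. Under one-hop interference, these sets are the matchings of the network graph. Two measures of its quality are the traffic it can sustain (*throughput*) and the time it needs to clear a backlog (*evacuation time*). Since a decision is due in every slot, the work per slot should also be small and independent of the backlog.

Maximum Weighted Matching (MWM) is throughput-optimal [2], but can need almost twice the minimum evacuation time [1]. Node-weighted policies are optimal for both measures on bipartite graphs [3]. For general graphs, Sang, Gupta and Ji [1] proved that their Node-based Service-Balanced algorithms, NSB and LC-NSB, have efficiency ratio at least $2/3$ and approximation ratio at most $3/2$. Their analysis accounts for congestion at nodes. It leaves out the other kind of bottleneck, a dense set with an odd number of nodes.

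Minimizing the evacuation time is the NP-hard problem of edge coloring a multigraph [4], for which strong offline results exist. Hochbaum, Nishizeki and Shmoys [5] achieve ratio $4/3$. Kahn [6] showed that the fractional lower bound is asymptotically tight, Sanders and Steurer [7] gave an asymptotic approximation scheme, and Plantholt [8] bounded the gap by a logarithm. Proofs of the Goldberg–Seymour conjecture [9], [10], [11] reduce the gap to one. In particular, [11] colors a backlog $Q$ with at most $\chi'+1$ colors in $O(n^5\|Q\|_1^3)$ time.

Georgiadis et al. [12] showed that asymptotically optimal evacuation, applied to successive batches, yields optimal throughput. Thus a combination of known results performs well in both measures if a large computation may precede the first transmission of each batch. The difficulty is to obtain such guarantees at about the cost of *one matching per slot*.

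Our contributions are as follows.

First, we show how to produce a nearly optimal schedule one matching at a time. Each matching takes $O((m+n\log n)\sqrt n\log n)$ operations, and the schedule is only $O(\log^2 n)$ slots longer than the optimum. To our knowledge, this guarantee is new even for offline multigraph edge coloring. The main ingredients are a fast decomposition into overloaded odd sets (Lemma 3) and a way to serve all the resulting pieces with a single weighted matching computation (Lemma 5).

Second, we build a scheduler with this complexity whose efficiency ratio is $1$ and whose approximation ratio is $4/3$. Its evacuation guarantee holds after any arrival history, and it need not know which arrival is the last. Table 1 compares the guarantees.

| Algorithm | Complexity | Efficiency ratio | Evacuation time |
|---|---|---|---|
| MWM | $O(mn)$ per slot | $1$ | $\le 2\chi'$ |
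| NSB [1] | $O(m\sqrt n\log n)$ per slot | $\ge 2/3$ | $\le\frac32\chi'$ |
| LC-NSB [1] | $O(m\sqrt n)$ per slot | $\ge 2/3$ | $\le\frac32\chi'$ |
| Batches [12] colored by [11] | $O(n^5\lVert Q\rVert_1^3)$ per batch | $1$ | $\le\chi'+1$ |
| **OSB** | $O((m+n\log n)\sqrt n\log n)$ per slot | $1$ | $\le\min\{\frac43\chi',\chi'+O(\log^2n)\}$ |

*Table 1. Guarantees on general graphs.*

The work closest in technique is Plantholt's [8]. We take from it the idea of removing matchings, splitting along overloaded odd cuts, and spending a bounded number of colors each time a piece shrinks by a constant factor. Such splittings go back to Seymour [14]. In [8], the pieces are colored separately and their colors are permuted afterwards, which an online scheduler cannot do. We coordinate the pieces with exponential weights, a standard device [21]. Our treatment of small backlogs uses the classical recoloring argument behind Goldberg's $5/4$ bound [19], [5], with simultaneous swaps in the manner of Gabow et al. [20].

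Section 2 gives the model. Section 3 defines and analyzes OSB, and Section 4 constructs its main subroutine. Section 5 concludes, and Section 6 contains the deferred proofs.

## 2 System Model

The network is a graph $G=(V,E)$ without isolated nodes. For convenience, we add at most two isolated nodes so that $n$ is even and at least four. We identify a matching with its incidence vector.

Let $A(t)$ be the vector of cumulative link arrivals up to slot $t$, with $A(0)=0$. Let $Q(t)$ be the queue vector after the arrivals of slot $t$. The scheduler selects a matching $M(t)\le Q(t)$, and
$$Q(t+1)=Q(t)-M(t)+A(t+1)-A(t).$$
As in [1], we assume that $A(t)/t\to\lambda$ almost surely. The network is *rate stable* if $Q(t)/t\to0$ almost surely. An algorithm has *efficiency ratio* $\gamma$ if it is rate stable for every $\lambda$ strictly inside $\gamma\Lambda^*$, where $\Lambda^*$ is the set of rate vectors that some algorithm stabilizes.

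The minimum evacuation time $\chi'(Q)$ is the least number of matchings with sum $Q$. An algorithm has *approximation ratio* $\eta$ if, without arrivals, it always empties the network within $\eta\chi'(Q(0))$ slots. Arithmetic operations, comparisons and rounding have unit cost. We write
$$c_{n,m}=(m+n\log n)\sqrt n\log n.$$

Consider a loopless graph with nonnegative edge loads $X$. For a vertex set $U$, let $d(U)$ be the load leaving $U$, and let $e(U)$ be the load inside $U$. Put $d(v)=d(\{v\})$ and $\Delta(X)=\max_v d(v)$. A set is *odd* if its cardinality is odd. Define
$$\chi^*(X)=\min\Big\{\sum_M\alpha_M:\ \sum_M\alpha_MM=X,\ \alpha\ge0\Big\}.$$
The function $\chi^*$ is monotone, homogeneous and subadditive, and $\chi^*(Q)\le\chi'(Q)$. Every $\lambda\in\Lambda^*$ satisfies $\chi^*(\lambda)\le1$, because the departures in $t$ slots are a sum of $t$ matchings.

We use the following known results.

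**(T1)** Edmonds [15]. The value $\chi^*(X)$ is the maximum of the linear functions $d(v)$, over all vertices $v$, and $2e(U)/(|U|-1)$, over all odd $U$ with $|U|\ge3$.

We call these functions *bottlenecks*. It follows that $\Delta\le\chi^*\le\frac32\Delta$. A bottleneck $\varphi$ has coefficients in $[0,1]$, and for a matching $M$ either $\varphi(M)=1$ or $\varphi(M)\le1-1/n$.

**(T2)** Hajek and Sasaki [13]. An optimal decomposition $X=\sum\alpha_MM$ can be found in strongly polynomial time. Fix an integer $p=n^{O(1)}$ that bounds both the number of operations and the number of matchings used.

**(T3)** A *Gomory–Hu tree* is a tree on the vertex set such that deleting any tree edge $bc$ gives a minimum $b$–$c$ cut of the graph. For a graph of size $s$ with polynomially bounded integer loads, one can be computed deterministically in $s^{1+o(1)}$ time [16]. The classical algorithm takes $O(s^4)$ operations for arbitrary loads.

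**(T4)** Padberg and Rao [17]. Given a vertex $z$, the minimum of $d(U)$ over odd sets $U$ avoiding $z$ is attained by one side of an edge of any Gomory–Hu tree.

**(T5)** Duan, Pettie and Su [18]. In a graph with $n'$ vertices, $m'$ edges and integer costs of magnitude at most $C$, a minimum-cost perfect matching can be found deterministically in $O(m'\sqrt{n'}\log(n'C))$ time.

## 3 Odd-Set-Balanced Algorithm

### 3.1 Algorithm

Set
$$\ell=\lceil\log_2 3n\rceil,\qquad L=50\ell,\qquad R=50Ln^3,\qquad B=L\big(103+\lceil\log_{50/49}n^3\rceil\big).$$
Thus $B=O(\log^2n)$. OSB has two subroutines. The first, called a *phase*, lowers $\chi^*$ by one per slot, up to a total loss of $L$.

**Proposition 1.** *Let $X\ge0$ be a load vector whose entries are multiples of $1/m$. Let $r_0\ge r_1$ be integers with $\chi^*(X)\le r_0\le n^{O(1)}$. Suppose that*

*(a) $r_1\ge R$, or*

*(b) $X$ is integral and $r_1\ge\frac{19}{20}\min\{r_0,R\}$.*

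*Then matchings $M_1,\dots,M_{r_0-r_1}$ can be computed one after another, in $O(c_{n,m})$ time each, such that*
$$\sum_iM_i\le X\qquad\text{and}\qquad\chi^*\Big(X-\sum_iM_i\Big)\le r_1+L.$$
*The value $\lceil\chi^*(X)\rceil$ can also be computed in $O(c_{n,m})$ time.*

The second subroutine handles small workloads.

**Proposition 2.** *For integral $Q$ with $\Delta=\Delta(Q)\ge3$, a schedule of length at most $\max\{\lfloor4\Delta/3\rfloor,\chi^*(Q)\}$ can be computed deterministically in $n\Delta^{O(1)}\log n$ time.*

These propositions are proved in Sections 4 and 6.4. Now put
$$\varepsilon=\frac1{10np},\qquad D=10n^2p^2+R+3B.$$
OSB serves the queues in three ways.

**Draining run**, used when $\Delta(Q)<D$.

- If $\Delta(Q)\le2$, the packets form paths and cycles, and we schedule them optimally.
- If $3\le\Delta(Q)\le3B$, we follow the schedule of Proposition 2.
- Otherwise, set $r_0=\lceil\chi^*(Q)\rceil$. While $r_0\ge50L$, run a phase on the remaining packets with $r_1=\lceil\frac{19}{20}\min\{r_0,R\}\rceil$, and then replace $r_0$ by $r_1+L$. Finish with maximal matchings.

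**Reference step.** Divide time into blocks of $p$ slots. During each block, run (T2) on a snapshot $Y$ of the queues taken at the start of the block. This costs $O(1)$ operations per slot. Throughout the next block, $Y$ is the *reference vector*, and a matching $M^Y$ with the largest coefficient in its decomposition is the *reference matching*. A reference step transmits $M^Y$.

**Bridging run**, used when $\Delta(Q)\ge D$ and the reference is missing or inaccurate. Put $\theta=D/\Delta(Q)$. Obtain $X$ by rounding the entries of $\theta Q$ down to multiples of $1/m$. Transmit the $2p$ matchings of a phase on $X$ with $r_0=\lceil\chi^*(X)\rceil$ and $r_1=r_0-2p$.

Here $\|\theta Q-X\|_1<1$, so $D\le r_0\le\frac32D+1$. Hence case (a) of Proposition 1 applies.

**Algorithm 1 (OSB).** In each slot, with current queue vector $Q$:

1. Advance the computation of the next reference matching.
2. If a packet has arrived in this slot, abandon any run in progress.
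3. If a run is in progress, continue it.
4. Otherwise, if $\Delta(Q)<D$, start a draining run.
5. Otherwise, if a reference exists and $\|Q-Y\|_1\le\varepsilon\Delta(Q)$, take a reference step.
6. Otherwise, start a bridging run.

Phases are applied only to polynomially bounded loads, and Proposition 2 only when $\Delta=O(\log^2n)$. Therefore **every slot takes $O(c_{n,m})$ operations**.

### 3.2 Evacuation Time Performance

**Theorem 1.** *Suppose that no packets arrive after slot $t_0$, where $t_0=0$ or $t_0$ is the slot of the last arrival. Starting with slot $t_0$, OSB empties the network within*
$$\min\Big\{\tfrac43\chi'(Q(t_0)),\ \chi^*(Q(t_0))+B\Big\}$$
*slots. In particular, its approximation ratio is at most $4/3$.*

We first examine the three kinds of service.

**Lemma 1.** *Suppose that a reference step is taken in state $Q$, and put $k=\chi^*(Q)$. Then $M^Y\le Q$, and every bottleneck with $\varphi(Q)>(1-7\varepsilon)k$ has $\varphi(M^Y)=1$. Consequently, $\chi^*(Q-M^Y)\le k-1$.*

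*Proof.* We have $\|Q-Y\|_1\le\varepsilon k$, so $0.9k\le\chi^*(Y)\le(1+\varepsilon)k$. The coefficient $\alpha$ of $M^Y$ is therefore at least $0.9k/p=9n\varepsilon k$. Each link of $M^Y$ has queue length at least $\alpha-\varepsilon k>0$.

If $\varphi(M^Y)<1$, the decomposition of $Y$ gives $\varphi(Y)\le\chi^*(Y)-\alpha/n$. Hence
$$\varphi(Q)\le(1+\varepsilon)k-9\varepsilon k+\varepsilon k=(1-7\varepsilon)k.$$
The last assertion follows from (T1) and $7\varepsilon k\ge7\varepsilon D\ge1$. ∎

**Lemma 2.** *Without arrivals, a bridging run lowers $\chi^*$ by at least $2p-L-2$. A draining run started in a state $Q$ with $\Delta(Q)>3B$ lasts at most $\chi^*(Q)+B-L-2$ slots.*

*Proof.* The backlog after a bridging run is
$$\Big(X-\sum_iM_i\Big)+(\theta Q-X)+(1-\theta)Q.$$
The values of $\chi^*$ on these three nonnegative vectors are at most $\theta\chi^*(Q)+1-2p+L$, $1$ and $(1-\theta)\chi^*(Q)$, respectively. Subadditivity gives the first claim.

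In a draining run, $r_0$ is an upper bound on $\chi^*$ at the start of each phase. A phase replaces it by $r_1+L\le\frac{49}{50}\min\{r_0,R\}$. So there are at most $1+\log_{50/49}n^3$ phases, and each lasts $L$ slots longer than the decrease it makes in $r_0$. Afterwards $\Delta<50L$, and maximal matchings finish within $2\Delta<100L$ slots. Summing these terms proves the second claim. ∎

*Proof of Theorem 1.* Write $Q=Q(t_0)$. No earlier run is continued in slot $t_0$. If $\Delta(Q)\le3B$, a draining run starts immediately. It is optimal for $\Delta(Q)\le2$, and otherwise Proposition 2 gives both bounds.

Suppose that $\Delta(Q)>3B$. In any slot $t\ge t_0+2p$, the reference vector was recorded after $t_0$ and fewer than $2p$ slots ago. Thus $\|Q(t)-Y\|_1\le np\le\varepsilon D$, and no bridging run can start. It follows that at most one bridging run occurs from $t_0$ onward.

All other slots before the draining run are reference steps, each lowering $\chi^*$ by one. The draining run starts either at $t_0$ or with $\Delta\ge D-2p$, so in both cases it starts with $\Delta>3B$. By Lemmas 1 and 2, the total time is at most $\chi^*(Q)+B$. Finally, $B<\Delta(Q)/3\le\chi'(Q)/3$. ∎

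### 3.3 Throughput Performance

**Theorem 2.** *OSB is rate stable whenever $\chi^*(\lambda)\le1$. In particular, its efficiency ratio is $1$. More precisely, for such $\lambda$, on every sample path and for every $\tau$,*
$$\max_{t\le\tau}\chi^*(Q(t))\le n^{O(1)}\big(1+\|Q(0)\|_1+\xi\big),\qquad\text{where }\ \xi=\max_{t\le\tau}\|A(t)-\lambda t\|_1.$$

*Proof.* Put $F=2\xi+4pn$. Both $\lambda$ and every matching have $1$-norm at most $n/2$. Hence $\|Q(t)-Q(s)\|_1\le F$ for $s,t\le\tau$ with $|t-s|\le4p$. Define
$$\Theta=\|Q(0)\|_1+\tfrac32(D+F+F/\varepsilon).$$

We claim that every slot $t\le\tau$ with $\chi^*(Q(t))\ge\Theta$ is a reference step. Such a slot has $t>4p$. For each $s\in[t-2p,t]$,
$$\Delta(Q(s))\ge\tfrac23\Theta-F\ge D+F/\varepsilon,$$
while the reference vector of slot $s$ is within distance $F$ of $Q(s)$. So no bridging run starts in this interval, and none is in progress at $t$. No draining run is in progress either, because $\Delta<D$ throughout such a run. This proves the claim.

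Let $J=\max_{t\le\tau}\chi^*(Q(t))$, and suppose that $(1-\varepsilon)J\ge\Theta$. Choose a slot $t^*\le\tau$ and a bottleneck $\varphi$ with $\varphi(Q(t^*))=J$. Let $s$ be the last slot before $t^*$ with $\varphi(Q(s))\le(1-\varepsilon)J$. It exists because $\varphi(Q(0))<\Theta$.

By the claim and Lemma 1, $\varphi(M(t))=1$ for $s<t<t^*$. Since $\varphi(\lambda)\le1$,
$$J\le\varphi(Q(s+1))+2\xi\le(1-\varepsilon)J+2F.$$
In all cases, therefore, $J\le\max\{\Theta/(1-\varepsilon),\,2F/\varepsilon\}$, which is the stated bound. Almost surely $\xi=o(\tau)$, and rate stability follows. ∎

### 3.4 Optimality of the Ratios

Deciding whether a cubic graph has a $3$-edge-coloring is NP-complete [4]. Place one packet on each link of such a graph. An algorithm with approximation ratio below $4/3$ finishes in three slots exactly when this coloring exists. Hence, unless $\mathrm P=\mathrm{NP}$, neither ratio of OSB can be improved with polynomial work per slot.

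*Remark.* On a bipartite network, one can run LC-NSB instead and retain its exact evacuation optimality [1, Theorem 4]. If an arbitrary polynomial cost per slot is acceptable, one can take $Y=Q$ in every slot and use [11] for the draining runs. The proofs above then give optimal throughput and evacuation time at most $\chi'+1$.

## 4 A Low-Complexity Phase

This section proves Proposition 1. A phase maintains a clock $r$, which starts at $r_0$ and decreases by one in each slot. Throughout, $\mu=16$.

### 4.1 Overloaded Odd Sets

Consider a loaded graph on a vertex set $W$, a threshold $k$, and numbers $\sigma(x)\ge0$ for $x\in W$. Write $\sigma(U)=\sum_{x\in U}\sigma(x)$ and
$$f(U)=d(U)+\sigma(U).$$
This is a cut function: add a vertex $z$ and join each $x$ to $z$ with load $\sigma(x)$.

An odd set $S$ is *overloaded* if $f(S)<k$. It is *extreme* if $f(S)<f(U)$ for every odd $U\subsetneq S$. This is an odd-set version of a notion from connectivity augmentation [22].

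To *contract* an overloaded set $S$, replace it by one vertex $s$, delete the loops, and set $\sigma(s)=k-d(S)$. The value of $f$ is unchanged on sets avoiding $s$. On a set containing $s$, it exceeds the old value of the corresponding expanded set by $k-f(S)$.

**Lemma 3.** *Suppose that $|W|\le n$, that the graph has $h$ vertices and edges in total, and that all data are multiples of $1/m$ bounded by $n^{O(1)}$. In $O(hn^{1/4}\log n)$ time, one can find disjoint extreme overloaded sets whose contraction leaves no overloaded set.*

The proof, in Section 6.1, shows that every extreme set is connected in every Gomory–Hu tree. This permits divide and conquer on the tree.

### 4.2 Pieces

The phase maintains a tree of *pieces*. A piece $P$ is a loaded graph $H_P$ on a vertex set $W_P$ of even size. Its vertices are network nodes and *ports*. Each network node belongs to exactly one piece. Each tree edge has one port in each of its two pieces, and these two ports are *twins*. A port represents all network nodes on the far side of its tree edge.

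The graph $H_P$ consists of the remaining link loads, with these sets of nodes contracted to ports, together with *dummy edges* private to $P$. A link thus appears in precisely the pieces on the tree path between its endpoints. Dummy edges carry no packets.

Each piece has a generation $g_P$, and $N_P$ denotes its number of vertices at creation. Initially there is a single piece, the *root*, of generation $0$ and without dummy edges. Define
$$k_P=r+\mu(g_P+1),\qquad\sigma_P(x)=\max\{\mu,\ k_P-d_P(x)\},\qquad o(x)=d_P(x)+\sigma_P(x)-k_P.$$
We call $o(x)\ge0$ the *lag* of $x$. With $f_P=d_P+\sigma_P$, we maintain two invariants.

**(I1)** $f_P(U)\ge k_P$ for every odd $U\subseteq W_P$.

**(I2)** $\sigma_P(W_P)+|W_P|\le(\mu+2)N_P$, unless $P$ is the root.

Initially all lags are zero. Moreover, $f_P(U)=k_P|U|-2e(U)$, so (I1) follows from (T1).

A *consistent family* consists of a matching $M_P$ in each $H_P$, such that every link is chosen either in all the pieces containing it or in none. Its links form a matching of $G$. The family is *usable* if all its edges have load at least one.

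Call $x\in W_P$ *critical* if $\sigma_P(x)<\mu+1$. Put $c(x)=2^{o(x)}$ for critical vertices and $c(x)=0$ for the others. The *cost* of a family is the sum of $c(x)$ over the vertices it leaves uncovered.

Each slot of the phase has three steps.

1. Find a usable consistent family of minimum cost, and output its links. Subtract one from the load of each chosen link and dummy edge, and decrease $r$ by one.
2. Apply Lemma 3 to every piece $P$, with threshold $k_P$ and function $f_P$.
3. For each set $S$ found, *split* $P$ as follows. Create a piece $C$ of generation $g_P+1$ from $H_P$ by merging $W_P\setminus S$ into a new port $\omega$. For each $x\in S$, add to $C$ a dummy edge $x\omega$ of load $\sigma_P(x)$. In $P$, contract $S$ to a new port, the twin of $\omega$.

Parallel dummy edges are merged. The next two lemmas are proved in Sections 6.2 and 6.3.

**Lemma 4.** *Every slot preserves (I1) and (I2). Splitting preserves existing lags, and new ports have lag zero. At all times, $k_P\le r+40\ell$ for every piece. Together, the pieces have fewer than $3n$ vertices, $O(n\log n)$ dummy edges, and $O(m+n\log n)$ edges after parallel links are merged.*

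**Lemma 5.** *If all costs $c(x)$ are integers bounded by $n^{O(1)}$, a usable consistent family of minimum cost can be found in $O(c_{n,m})$ time.*

### 4.3 Controlling the Lags

*Proof of Proposition 1.* Put $K=r+L$. We show by induction over the slots that all lags are at most $5\ell$, and that they are zero while $r\ge R$.

**A random consistent family.** Assume that all lags are at most $5\ell$. Every degree in $H_P$ is then at most $k_P+5\ell\le K$. For odd $U\subseteq W_P$ with $|U|\ge3$, (I1) gives
$$2e_P(U)=k_P|U|+\sum_{x\in U}o(x)-f_P(U)\le(k_P+10\ell)(|U|-1)\le K(|U|-1).$$
By (T1), $H_P$ has a random matching in which each edge appears with probability equal to its load divided by $K$.

Twin ports are incident with the same links. The random variable "the link chosen at this port, or none" therefore has the same distribution in both pieces. Sample the pieces along the tree, conditioning each on this variable at the port through which it is reached. The result is a random consistent family with the given marginals. Its links show that
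$$\chi^*(\text{remaining load})\le r+L.\tag{1}$$
Deleting the edges of load less than one makes the family usable.

**Slots with $r\ge R$.** Here all lags are zero by induction. A critical vertex has degree greater than $r-1$ and is incident with at most $m+n$ edges. It is thus uncovered with probability at most $(L+1+m+n)/K$. The expected cost is at most
$$\frac{3n(L+1+m+n)}{K}\le\frac{6Ln^3}{R}<1.$$
Costs are integers, so the algorithm selects a family of cost zero. The lag of a covered vertex does not change, and an uncovered noncritical vertex keeps lag zero. Hence all lags remain zero. This settles the induction in case (a).

**Slots with $r<R$.** These occur only in case (b), where all loads are integers. Deleting edges of load less than one now has no effect. A critical vertex has degree at least $k_P-\mu\ge r$, so it is uncovered with probability at most $L/K$. If it is uncovered, its lag increases by one. Consider the potential
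$$\Phi=3n+\sum_x\big(2^{o(x)}-1\big)\ \ge\ \sum_x2^{o(x)}.$$
Splitting does not change $\Phi$. Step 1 increases it by exactly the cost of the selected family, which is at most $\Phi L/K$.

Put $\rho=\min\{r_0,R\}$. There are at most $\rho/20$ slots with $r<R$, and in each of them $K\ge19\rho/20$. Thus $\Phi\le3n\exp(L/19)$, and every lag is at most
$$\log_2\Phi\le\ell+\frac{50\ell}{19\ln2}<5\ell.$$
This completes the induction. Applying (1) at $r=r_1$ gives the required bound. Usability gives $\sum_iM_i\le X$.

**Complexity.** The costs are polynomially bounded, so Lemma 5 applies. For Steps 2 and 3, we store each piece with its parallel links merged. The tree paths of the chosen links are edge-disjoint, so a slot changes $O(n)$ stored loads. By Lemmas 3 and 4, these steps take $O((m+n\log n)n^{1/4}\log n)$ time.

Finally, take an integer $k\ge\Delta(X)$ and put $\sigma(x)=k-d(x)$. By (T1), $\chi^*(X)\le k$ holds exactly when no odd set is overloaded. Binary search using (T3) and (T4) therefore finds $\lceil\chi^*(X)\rceil$ within the stated time. ∎

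## 5 Conclusion

For single-hop traffic under one-hop interference, optimal throughput and the best possible worst-case evacuation ratio can be achieved together at nearly the per-slot cost of NSB. The evacuation time is also within $O(\log^2n)$ slots of the minimum.

OSB is centralized and keeps state between slots. Its constants are large, and we have not evaluated it experimentally. It remains open whether a constant additive gap is possible at this complexity, and whether the same guarantees can be obtained at the $O(m\sqrt n)$ cost of LC-NSB.

## 6 Proofs

### 6.1 Proof of Lemma 3

As a cut function, $f$ satisfies
$$f(U)+f(S)\ge f(U\cap S)+f(U\cup S),\qquad f(U)+f(S)\ge f(U\setminus S)+f(S\setminus U).\tag{2}$$

**Claim 1.** *Contract an extreme overloaded set $S$ to a vertex $s$, obtaining the function $f'$. If $Z'$ is extreme for $f'$, then its expansion $Z$ is extreme for $f$, and $f(Z)\le f'(Z')$.*

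This is immediate if $s\notin Z'$. Otherwise $f(Z)=f'(Z')-(k-f(S))$. Let $U\subsetneq Z$ be odd.

If $|U\cap S|$ is odd, then $f(U\cap S)\ge f(S)$, and (2) gives
$$f(U)\ge f(U\cup S)\ge f(Z).$$
The first inequality is strict unless $S\subseteq U$. The second holds because $Z'$ is extreme, and it is strict unless $U\cup S=Z$. Since $U\ne Z$, at least one is strict.

If $|U\cap S|$ is even, then $S\setminus U$ is odd and $f(S\setminus U)\ge f(S)$. Now (2) gives
$$f(U)\ge f(U\setminus S)>f'(Z')>f(Z).$$
This proves Claim 1. By repetition, it also applies to the contraction of several disjoint extreme overloaded sets.

Fix a Gomory–Hu tree $\mathcal T$ of the graph on $W\cup\{z\}$.

**Claim 2.** *Every extreme set $S$ is connected in $\mathcal T$.*

Otherwise, there is a vertex $c\notin S$ such that $S$ meets at least two components of $\mathcal T-c$. One of these components, say $I$, has $|S\cap I|$ odd. Let $b$ be the neighbor of $c$ in $I$. Then $I$ is a minimum $b$–$c$ cut, and $S\cup I$ is another $b$–$c$ cut. Submodularity of cuts gives $f(S\cap I)\le f(S)$, although $S\cap I$ is a proper odd subset of $S$. This contradiction proves Claim 2.

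**The algorithm.** We recursively solve the problem for the odd subsets of a set $U\subseteq W$ that is connected in $\mathcal T$. Choose a centroid $c$ of $U$, so that each component of $U-c$ has at most $|U|/2$ vertices. Solve the problem in these components and contract the sets returned. Contractions in one component do not change $f$ on subsets of another. Let $U'$ and $f'$ be the resulting set and function.

Every overloaded subset of $U'$ contains $c$. Indeed, it contains an inclusion-minimal overloaded set, which is extreme. By Claims 1 and 2, the expansion of that set is connected in $\mathcal T$. It cannot lie in a single component of $U-c$, because those components have been solved. Hence it contains $c$.

Among the odd subsets of $U'$ minimizing $f'$, find one of minimum cardinality, say $Z'$. It is extreme. If it is not overloaded, we are done. Otherwise contract it, and replace the previously returned sets inside it by its expansion. This expansion is extreme and overloaded by Claim 1.

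Every odd set containing the new vertex now has value at least $f'(Z')+(k-f'(Z'))=k$. Every other odd set avoids $c$ and is not overloaded. Thus the problem for $U$ is solved. Applying this procedure to each component of $\mathcal T-z$ solves the whole problem, again by Claims 1 and 2.

**Complexity.** To find $Z'$, merge everything outside $U'$ into $z$. Multiply all loads by $m(n+1)$, add one to the load from each vertex to $z$, and apply (T3) and (T4).

A call of size $s$ takes $O(sn^{1/4})$ time. For $s\le n^{1/12}$ we use the classical algorithm, and for larger $s$ the loads are polynomial in $s$, so [16] applies. The recursion has depth $O(\log n)$, and the calls at each depth have total size $O(h)$. ∎

### 6.2 Proof of Lemma 4

**The invariants.** In Step 1, a covered vertex keeps its value of $\sigma_P$. At an uncovered vertex, $\sigma_P$ decreases by an amount in $[0,1]$. So (I2) is preserved. Each vertex of a set $U$ contributes at most one to the decrease of $f_P(U)$, either through its matching edge or through $\sigma_P$. Since $k_P$ also decreases by one, after Step 1 we have
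$$f_P(U)\ge k_P+1-|U|\qquad\text{for every odd }U.\tag{3}$$

Let $S$ be a set returned in Step 2, and put $j=k_P-f_P(S)$. Singletons are never overloaded, so $|S|\ge3$. By (3), $0<j\le|S|-1$.

The new port of $P$ has degree $d_P(S)$, and $k_P-d_P(S)=\sigma_P(S)+j\ge\mu$. Thus its value of $\sigma_P$ agrees with the one used in Lemma 3, and its lag is zero. That lemma restores (I1) in $P$. The contraction increases $\sigma_P(W_P)$ by $j$ and decreases $|W_P|$ by $|S|-1$, so it preserves (I2). Both resulting pieces have even size.

In the new piece $C$, we have $k_C=k_P+\mu$. Each $x\in S$ has degree $k_P+o(x)$, so $\sigma_C(x)=\mu$ and its lag is unchanged. The port $\omega$ has degree $f_P(S)=k_P-j$, so $\sigma_C(\omega)=\mu+j$ and its lag is zero. This gives (I2) for $C$.

For odd $U\subseteq S$, we have $d_C(U)=f_P(U)$. By (3),
$$f_C(U)\ge k_P+1-|U|+\mu|U|\ge k_C.$$
If an odd set $U\subseteq W_C$ contains $\omega$, its complement $\bar U$ is an odd subset of $S$. Since $S$ is extreme,
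$$f_C(U)\ge f_P(\bar U)+\sigma_C(\omega)\ge f_P(S)+\mu+j=k_C.$$
Thus (I1) holds in $C$.

**The generations.** Suppose that $P$ is not the root. The complement $\bar S=W_P\setminus S$ is odd and has the same cut as $S$. Applying (3) to $\bar S$ gives
$$\sigma_P(S)-\sigma_P(\bar S)=f_P(S)-f_P(\bar S)<|W_P|.$$
By (I2),
$$2\mu|S|\le2\sigma_P(S)<\sigma_P(W_P)+|W_P|\le(\mu+2)N_P.$$
Therefore $|S|<\frac9{16}N_P$, and $N_C=|S|+1\le\frac43|S|<\frac34N_P$.

A piece of generation $g\ge1$ consequently has between $4$ and $(3/4)^{g-1}n$ vertices at creation. Hence $g+1\le2.5\ell$ for every piece, and $k_P\le r+40\ell$.

**The total size.** Splitting preserves $\sum_P(|W_P|-2)=n-2$. A split that leaves $P$ with at least four vertices increases the number of pieces of size at least four, and no split decreases this number. So there are at most $n/2-2$ such splits.

Any other split leaves $P$ with two vertices. This happens at most once per piece. For a piece other than the root, it cannot be the first split, because $|S|<\frac9{16}N_P$. Thus there are at most $n/2-1$ such splits. Each split adds two ports, so there are fewer than $3n$ vertices in total.

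After parallel edges are merged, a split along $S$ adds at most $|S|$ link edges and $|S|$ dummy edges to the total, namely those at $\omega$. The pieces created from $P$ satisfy $\sum_C(N_C-2)\le N_P-2$. Therefore the sum of $|S|=N_C-1$ over one generation is $O(n)$. Summing over the $O(\log n)$ generations completes the proof. ∎

### 6.3 Proof of Lemma 5

Put $\beta=1+\sum_xc(x)$. We construct an auxiliary graph containing all nodes and ports, with the following edges.

- Each link of load at least one joins its two network nodes. Its cost is $\beta$ times the tree distance between their pieces.
- Each pair of twins is joined at cost $-\beta$.
- Each dummy edge of load at least one is included at cost zero.
- For a piece with vertices $x_1,\dots,x_N$, add a path on new vertices $y_1,\dots,y_{2N}$, with edges of cost zero. Join $x_i$ to $y_{2i-1}$ and $y_{2i}$ at cost $c(x_i)$.

Any even subset of $\{x_1,\dots,x_N\}$ can be matched into this path so that the rest of the path has a perfect matching. Indeed, for each successive pair $i<j$ of selected indices, use $x_iy_{2i-1}$ and $x_jy_{2j}$. All remaining path segments have an even number of vertices.

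A usable consistent family now gives a perfect matching of the same cost. Take its links and dummy edges, and take the twin edge at every tree edge crossed by a chosen link. In each piece an even number of vertices remain, and we match them into the path. The multiples of $\beta$ cancel. In particular, the empty family gives a perfect matching of cost less than $\beta$.

Conversely, consider any perfect matching. Each side of a tree edge contains an even number of auxiliary vertices. So if the twin edge is used, at least one chosen link also crosses that tree edge. The link and twin edges have total cost
$$\beta\sum_{\text{tree edges}}\big(\text{number of chosen links crossing}-\mathbf 1[\text{twin edge used}]\big),$$
and every summand is a nonnegative integer.

In a minimum-cost perfect matching, every summand must therefore be zero. Each tree edge is then crossed either by no link and no twin edge, or by exactly one link together with its twin edge. In the latter case, neither port is covered by a dummy edge or a path edge. Thus the links and dummy edges form a usable consistent family. Its uncovered vertices are exactly those matched into the paths, so the costs agree.

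By Lemma 4, the auxiliary graph has $O(n)$ vertices and $O(m+n\log n)$ edges. Its costs are polynomially bounded, and all tree distances can be computed in $O(m\log n)$ time. The lemma follows from (T5). ∎

### 6.4 Proof of Proposition 2

Regard the packets as the edges of a multigraph. Let $h\le\chi^*(Q)$ be the largest number of edges spanned by three vertices, and use $q=\max\{\lfloor4\Delta/3\rfloor,h\}$ colors. Since $\Delta\ge3$,
$$q\ge\Delta+1\qquad\text{and}\qquad5(q-\Delta)>q-2.$$
We maintain a proper partial coloring. An *$ab$-chain* is a component of the subgraph colored $a$ and $b$. To *swap* it is to exchange these colors on it.

**Coloring one edge.** Let $e=xy$ be uncolored. Choose $a$ missing at $x$ and $b$ missing at $y$. If $a$ is also missing at $y$, give $e$ the color $a$. Otherwise, consider the $ab$-chain starting at $y$. If it does not end at $x$, swap it and give $e$ the color $a$. In the remaining case, it forms an odd cycle with $e$.

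*Case 1: the cycle is a triangle.* Since $q\ge h$ and $e$ is uncolored, some color $c$ appears on no edge spanned by these three vertices. The colors $a,b$ and the uncolored status may be permuted freely among the three cycle edges.

If $c$ is missing at a triangle vertex, call that vertex $x'$. Otherwise, three edges of color $c$ leave the triangle. Follow the $ac$-chain from $x$. It either never returns, or returns once, traverses the $a$-edge of the triangle, and leaves for good. Let $x'$ be the last triangle vertex on this chain.

Name the other two vertices $y'$ and $z'$. Give $y'z'$ the color $a$ and $x'z'$ the color $b$, and leave $x'y'$ uncolored. If $c$ was present at $x'$, also swap the final segment of the chain, starting at $x'$.

Now $c$ is missing at $x'$ and $b$ is missing at $y'$. Repeat the initial test for $x'y'$ with the colors $c,b$. A triangle cannot occur, because it would require an edge $y'z'$ of color $c$.

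*Case 2: the cycle has length at least five.* Take a path $\Pi$ of five consecutive cycle vertices that contains $e$. Each of them has at most $\Delta-2$ edges outside the cycle, so it misses at least $q-\Delta$ of the $q-2$ colors other than $a,b$. Hence two vertices $u,w$ of $\Pi$ miss a common color $c\notin\{a,b\}$.

Suppose that $u$ and $w$ are not consecutive on $\Pi$, and let $v$ be the neighbor of $u$ toward $w$. If $c$ is present at $v$, choose $c'\notin\{a,b\}$ missing at $v$ and swap the $cc'$-chain starting at $v$. Its other end is at most one of $u,w$. Thus $c$ is now missing at $v$ and at one of $u,w$, which is a closer pair.

After at most three swaps, two consecutive vertices of $\Pi$ miss a common color outside $\{a,b\}$. Give that color to their edge on $\Pi$. If this edge is $e$, we are done. Otherwise, the $ab$-chain from $x$ or from $y$ now ends within $\Pi$. Swap it and color $e$.

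This procedure consists of at most five *moves*, none of which increases the number of uncolored edges. A move has a set $Z$ of at most five vertices within distance four of the original edge. It changes only edges inside $Z$ and edges on at most one chain having an end in $Z$. The facts passed from one move to the next concern only edges incident with $Z$.

**Coloring many edges.** Greedily select a $\Delta^{-O(1)}$ fraction of the uncolored edges at pairwise distance greater than eight. Their sets $Z$ are disjoint. We run their procedures together for five rounds.

In each round, compute all chains and the positions of the vertices on them, in $O(q^2n)$ time. Each next move can then be planned in $\Delta^{O(1)}$ time. Retain the moves whose chains use the most frequent color pair, assigning an arbitrary pair to moves without a chain.

Draw an arc from one retained move to another if the chain of the second meets the set $Z$ of the first. Each vertex lies on at most one chain of this pair. Each chain belongs to at most two moves, since it has two ends. So every out-degree is at most ten, and a greedy algorithm finds an independent set containing at least $1/21$ of these moves.

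The moves in this independent set have vertex-disjoint supports, where the support consists of $Z$ and the chain. Hence they can be performed together, and each has the same effect at its set $Z$ as it would have alone. Abandon the other procedures.

Five rounds take $n\Delta^{O(1)}$ time and reduce the number of uncolored edges by a $\Delta^{-O(1)}$ fraction. Repeating this $\Delta^{O(1)}\log n$ times colors every edge. ∎
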